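\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{step}[]{Step}
\numberwithin{equation}{section}

\title[Freezing bounds at all temperatures]{Freezing bounds for Jacobi and circular ensembles at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a fixed number $N$ of particles and inverse temperature $\kappa\to\infty$, a $\beta$-Jacobi ensemble becomes Gaussian, and its inverse covariance matrix is given by the Hessian of the energy. We show that the energy, expanded at the mean configuration, bounds the fluctuations for all $N$ and all $\kappa>0$ with no loss in the constants. This comes from a general inequality: if $V$ has a log-convex Hessian and $f$ is log-concave, then the Cram\'er transform of the probability density $fe^{-V}$ is more convex than $V$.

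For circular $\beta$-ensembles, it follows that the probability of any convex set of ordered configurations is at most the supremum of the density on this set divided by the maximum of the density. We also obtain the $1/f$ law for their power spectra for every $\beta>0$, uniformly in $N$. For Jacobi ensembles with fixed Jacobi parameters and large $\kappa$, we prove that the frozen covariance matrix of Hermann and Voit is correct up to a relative error $O(1/\kappa)$ in all directions, uniformly in $N$, and we derive a corresponding central limit theorem for centered linear marginals.
\end{abstract}

\maketitle

\section{Introduction}

We prove inequalities which compare $\beta$-ensembles at an arbitrary temperature with their limits at temperature zero. Our guiding example is the $\beta$-Jacobi ensemble in trigonometric coordinates. This is the random vector $T$ in the alcove
$$A:=\{t\in\R^N|\> 0<t_1<\ldots<t_N<\pi/2\}$$
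whose density is proportional to $e^{-\kappa V}$, where $\kappa>0$, $a\ge0$, $b>0$, and
\begin{equation}\label{energy}
V(t):=-\sum_{i<j}\log\bigl(\sin(t_j-t_i)\sin(t_j+t_i)\bigr)
-\sum_{i=1}^N\bigl((a+b)\log\sin t_i+b\log\cos t_i\bigr).
\end{equation}
The energy $V$ has a unique minimizer $\tau$, and the numbers $\cos 2\tau_i$ are the zeros of the Jacobi polynomial $P_N^{(\alpha,\beta)}$ with $\alpha=a+b-1$, $\beta=b-1$; see Section 6.7 of \cite{S}.

Hermann and Voit \cite{HV} show that, for fixed $N$ and $\kappa\to\infty$, the vector $\sqrt\kappa(T-\tau)$ tends in law to $N(0,\tilde S^{-1})$ with $\tilde S=V''(\tau)$, and they diagonalize $\tilde S$. Related freezing limits appear in \cite{DE, BG, NTW}, and iterated limits with $\kappa\to\infty$ first and $N\to\infty$ afterwards are studied in \cite{AHV, GK}. We ask what the frozen picture says about the ensemble itself when $N$ is large and $\kappa$ does not grow with $N$. The Laplace method gives no answer, as its errors grow with the dimension.

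Our answer is that the freezing limit is the equality case of an inequality. With $m:=\E T$ we prove, for all $N$ and $\kappa>0$ and all convex Borel sets $B\subset A$, that
\begin{equation}\label{intro}
\Cov(T)\preceq \frac1\kappa V''(m)^{-1},\qquad
\Pb(T\in B)\le \exp\Bigl(-\kappa\inf_{t\in B}V(t|m)\Bigr).
\end{equation}
Here $\preceq$ is the order of quadratic forms, and
$$V(t|m):=V(t)-V(m)-V'(m)\cdot(t-m).$$
These bounds are special cases of Theorem \ref{main}, which holds for all potentials with a log-convex Hessian. For circular ensembles the mean is the ground state by symmetry, and the bounds are completely explicit; see Theorem \ref{circular}. For Jacobi ensembles with fixed $a,b$ and large $\kappa$, we show that $V''(m)$ and $\tilde S$ agree up to a factor $1+O(1/\kappa)$, uniformly in $N$. This leads to a version of the central limit theorem (CLT) of \cite{HV} in which $N$ is arbitrary; see Theorem \ref{uniform}.

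The closest classical result is the inequality of Brascamp and Lieb \cite{BL}, which bounds $\kappa\Cov(T)$ by $\E[V''(T)^{-1}]$. To use it, one has to control the inverse of a random Hessian. For periodic Riesz gases this is done by Boursier \cite{Bo} and by Pei \cite{P}; the latter compares the Hessian with a fixed electrical network at the cost of a constant factor. Johnston \cite{J} derives convex order and concentration bounds for a single gap of a $\beta$-ensemble from log-concavity. At a fixed temperature, fluctuation bounds of the optimal order and precise asymptotics for counting statistics are known; see e.g.\ \cite{NV, BMP, CMNN}. The bounds (\ref{intro}) differ from these results in that they cover all linear functionals and all convex events, and contain neither an error term nor a prefactor.

The proof of Theorem \ref{main} has two ingredients which are not new. One is the improvement of the Brascamp--Lieb inequality for even functions; see \cite{CFM} and Proposition 3.1 of \cite{CLR}. The other is the iteration of self-convolutions, which is familiar from work on Brascamp--Lieb type integral inequalities; see e.g.\ \cite{MNT}. The new point is that the gain from evenness is exactly what makes log-concavity relative to $e^{-V}$ stable under self-convolution. For quadratic $V$ this stability is contained in \cite{BL}.

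As in \cite{HV}, the inverse temperature, which gives the $\beta$-ensembles their name, is called $\kappa$ in all formulas, and $\alpha,\beta$ are the parameters of the Jacobi polynomials.

Section 2 contains the general inequality, its consequences for Jacobi and circular ensembles, and remarks on sharpness and scope. All proofs are given in Section 3.

\section{Freezing bounds and a uniform central limit theorem}

Let $\Omega\subset\R^n$ be open and convex. We say that $V\in C^2(\Omega)$ has a \emph{log-convex Hessian} if
\begin{equation}\label{LC}
p^TV''(x)p+q^TV''(y)q+2p^TV''\Bigl(\frac{x+y}2\Bigr)q\ge0
\qquad(x,y\in\Omega,\ p,q\in\R^n).
\end{equation}
Such a function is convex. For $n=1$ and $V''>0$, the condition says that $\log V''$ is convex. Moreover, (\ref{LC}) is preserved under sums, positive multiples, and affine substitutions. As $r^{-2}$ and $\sin^{-2}r$ are log-convex, it holds for all positive combinations of functions $-\log\ell$ and $-\log\sin\ell$, where $\ell$ is affine with values in $(0,\infty)$ and $(0,\pi)$ respectively. In particular it holds for (\ref{energy}).

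The Cram\'er transform of a random vector $X$ in $\R^n$ is
$$\Gamma(x):=\sup_{\xi\in\R^n}\bigl(\xi\cdot x-\log\E e^{\xi\cdot X}\bigr).$$
The following theorem is our main result.

\begin{theorem}\label{main}
Let $V$ have a log-convex Hessian on $\Omega$, and let $X$ have a probability density $fe^{-V}$ on $\Omega$ with a log-concave function $f\ge0$. Then $\Gamma-V$ is convex on the interior $D$ of $\{f>0\}$. With $m:=\E X$, we have in particular:
\begin{enumerate}
\item $\Cov(X)^{-1}\succeq V''(m)$.
\item $\Pb(X\in B)\le\exp(-\inf_{x\in B}V(x|m))$ for all convex Borel sets $B\subset\Omega$.
\item $\log\E e^{\xi\cdot(X-m)}\le\sup_{x\in\Omega}\bigl(\xi\cdot(x-m)-V(x|m)\bigr)$ for all $\xi\in\R^n$.
\end{enumerate}
\end{theorem}

A first consequence concerns all $\beta$-ensembles on the line with a convex external potential, which need not be smooth. It bounds the joint Laplace transform of all distances between the particles by that of \emph{independent} gamma variables with shape $\kappa$ and the same means.

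\begin{corollary}\label{gamma}
Let $\kappa>0$, and let $X$ have a probability density $f(x)\prod_{i<j}(x_j-x_i)^\kappa$ on $\{x_1<\ldots<x_N\}$ with $f$ log-concave. Put $m:=\E X$. Then, for all real $s_{ij}<\kappa$,
$$\E\exp\Bigl(\sum_{i<j}s_{ij}\frac{X_j-X_i}{m_j-m_i}\Bigr)\le\prod_{i<j}\Bigl(1-\frac{s_{ij}}\kappa\Bigr)^{-\kappa}.$$
\end{corollary}

We now return to the Jacobi ensemble $T$ with the energy (\ref{energy}), the mean $m$, and the Cram\'er transform $\Gamma$. The alcove $A$ is the simplex on which the gaps
$$g_0(t):=2t_1,\qquad g_i(t):=t_{i+1}-t_i\quad(1\le i<N),\qquad g_N(t):=\pi-2t_N$$
are positive.

\begin{theorem}\label{jacobi}
Let $N\ge1$, $\kappa>0$, $a\ge0$, and $b>0$.
\begin{enumerate}
\item We have $\Gamma''\succeq\kappa V''$ on $A$, and the bounds (\ref{intro}) hold.
\item For $\xi\ne0$ put $h:=V''(m)^{-1}\xi$, $\sigma^2:=\xi\cdot h$, and $\gamma:=\max_i|\nabla g_i\cdot h|/g_i(m)$. Then
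$$\Pb\bigl(\xi\cdot(T-m)\ge r\bigr)\le\exp\Bigl(-\frac{\kappa r^2}{2(\sigma^2+\gamma r)}\Bigr)\qquad(r>0).$$
\item If $\kappa_*:=\kappa\min(1,b)>1$, then conversely
$$\Gamma''\preceq\theta\kappa V''\quad\text{on } A\qquad\text{with}\quad
\theta:=\frac{(\kappa_*+1)^2}{\kappa_*(\kappa_*-1)}.$$
In particular, $\Cov(T)\succeq(\theta\kappa)^{-1}V''(m)^{-1}$.
\end{enumerate}
\end{theorem}

For large $\kappa$ we can pass from the mean to the zeros of $P_N^{(\alpha,\beta)}$ and to the matrix $\tilde S=V''(\tau)$. Up to the reversed numbering of the particles, this is the matrix in Theorem 2.5 of \cite{HV}.

\begin{theorem}\label{uniform}
Let $a\ge0$ and $b>0$. There are constants $C,\kappa_0$, depending only on $a,b$, such that for all $N\ge1$ and $\kappa\ge\kappa_0$ the following holds, where $Z:=\sqrt\kappa\,\tilde S^{1/2}(T-m)$.
\begin{enumerate}
\item $|g_i(m)/g_i(\tau)-1|\le C/\kappa$ for $i=0,\ldots,N$.
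\item $(1-C/\kappa)\,\tilde S^{-1}\preceq\kappa\Cov(T)\preceq(1+C/\kappa)\,\tilde S^{-1}$.
\item For each subspace $E\subset\R^N$, the orthogonal projection of $Z$ onto $E$ has relative entropy at most $C\dim(E)/\kappa$ with respect to the standard normal distribution on $E$.
\end{enumerate}
\end{theorem}

Thus any fixed number of linear functionals of $T$, centered at their means and normalized with $\tilde S$, are asymptotically jointly normal as soon as $\kappa\to\infty$. The functionals may be arbitrary, and $N$ may grow at any speed.

We next state the circular case. Place $N\ge2$ particles on a circle of length $N$ and view them from a uniformly chosen particle. This gives a random vector $X$ with $0=X_0<X_1<\ldots<X_{N-1}<N$ and a density
\begin{equation}\label{circ-density}
\rho(x)=\mathrm{const}\cdot\prod_{0\le i<j<N}\Bigl(\sin\frac{\pi(x_j-x_i)}N\Bigr)^\kappa .
\end{equation}
For $\omega=2\pi k/N$ with $1\le k<N$, its power spectrum is
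$$S_N(\omega):=\frac1N\,\E\Bigl|\sum_{j=0}^{N-1}(X_j-j)e^{-\mathrm{i}\omega j}\Bigr|^2.$$

\begin{theorem}\label{circular}
Let $N\ge2$ and $\kappa>0$.
\begin{enumerate}
\item For every convex Borel set $B$ of ordered configurations,
$$\Pb(X\in B)\le\frac{\sup_B\rho}{\max\rho}.$$
\item For $1\le n<N$ and $r>0$, and with $\sigma_n^2:=\frac4{\pi^2}\sum_{k=1}^{N-1}\frac{\sin^2(\pi kn/N)}k$,
$$\Var X_n\le\frac{\sigma_n^2}\kappa,\qquad
\Pb(|X_n-n|\ge r)\le2\exp\Bigl(-\frac{\kappa r^2}{2(\sigma_n^2+r)}\Bigr).$$
\item For all frequencies $\omega$ as above, $S_N(\omega)\le\dfrac2{\kappa\,\omega(2\pi-\omega)}$.
\item There is a constant $C_\kappa$, depending only on $\kappa$, such that for all these frequencies with $\omega\le1/2$,
$$|\pi\kappa\,\omega\,S_N(\omega)-1|\le C_\kappa\,\omega\log(1/\omega).$$
\end{enumerate}
\end{theorem}

Part (4) is the $1/f$ law. Forrester and Witte \cite{FW} derive this law for the limiting power spectrum from asymptotics of the characteristic function of the counting statistic. We need no such input, and the error bound is uniform in $N$ for every $\kappa>0$.

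\begin{remark}
The factor $\kappa$ in Theorems \ref{jacobi}(1) and \ref{circular}(3) cannot be replaced by $c\kappa$ with a constant $c>1$. In the first case this follows from Theorem \ref{jacobi}(3) for $\kappa\to\infty$. In the second case it follows from Theorem \ref{circular}(4), even at each fixed $\kappa$.

The mean in Theorem \ref{main} cannot in general be replaced by the minimizer. Indeed, for $V(x)=\kappa(x-\log x)$ and constant $f$ the variance is $(\kappa+1)/\kappa^2>1/V''(1)$.

Finally, in dimension one the hypothesis (\ref{LC}) is necessary if the conclusion is to hold at all temperatures. Let $V$ be smooth with $V''>0$ on a compact interval, and let $\Gamma_\kappa$ belong to the density proportional to $e^{-\kappa V}$ there. At interior points, the Laplace method gives $\Gamma_\kappa-\kappa V=\frac12\log V''+c_\kappa+o(1)$ for $\kappa\to\infty$ with constants $c_\kappa$. If all functions $\Gamma_\kappa-\kappa V$ are convex, then so is $\log V''$.
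\end{remark}

\begin{remark}
The proof of Theorem \ref{circular}(1) works for every pair potential $v\in C^2(0,N)$ with $v(N-r)=v(r)$ and with $v''$ positive and log-convex. It also shows that the covariance matrix is then bounded by that of the harmonic approximation at the equidistant configuration. This covers the periodic Riesz gases with exponent $s>-1$, where $v''(r)$ is a positive multiple of $\sum_{n\in\Z}|r+nN|^{-s-2}$. For $-1<s<0$ it removes the loss of a constant factor in the network comparison of \cite{P}.
\end{remark}

\begin{remark}
Theorem \ref{jacobi}(1),(2) has no restriction on the parameters, but it refers to the mean $m$. We compare $m$ with the Jacobi zeros only for fixed $a,b$ and $\kappa\ge\kappa_0(a,b)$. In particular, Theorem \ref{uniform} makes no claim when $a$ or $b$ grows with $N$.
\end{remark}

\section{Proof of the main results}

The proof has five steps. Steps 1 and 2 give Theorem \ref{main} and Corollary \ref{gamma}. Steps 3 and 4 treat the Jacobi ensembles, and Step 5 the circular ones.

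For a function $U:\R^n\to(-\infty,\infty]$ we write
$$U^{(2)}(x):=-\log\int_{\R^n}e^{-U(x+u)-U(x-u)}\,du.$$
If $X_1,X_2$ are independent with density $e^{-U}$, then $(X_1+X_2)/2$ has the density $2^ne^{-U^{(2)}}$.

\begin{step}
We first study $U^{(2)}$ for smooth $U$. The next lemma is Proposition 3.1 of \cite{CLR}, up to a change of coordinates. We recall its proof, which uses the method of \cite{CFM}.
\end{step}

\begin{lemma}\label{even}
Let $W\in C^2(\R^n)$ be even with $W''\succeq\delta I$ for some $\delta>0$, and let $M\succeq0$ be a constant matrix with $W''\succeq M$. Let $\nu$ be the probability measure with density proportional to $e^{-W}$. Then, for all even Lipschitz functions $F\in C^1(\R^n)$,
$$\Var_\nu F\le\E_\nu\bigl[\nabla F^T(W''+M)^{-1}\nabla F\bigr].$$
\end{lemma}

\begin{proof}
Replacing $M$ by $(1-\varepsilon)M+\varepsilon\delta I$ and changing coordinates, we may assume that $M=I$. Put $\mathcal A:=\Delta-\nabla W\cdot\nabla$, and let $\psi\in C_c^\infty(\R^n)$ be even. The functions $\partial_i\psi$ are odd and thus have mean zero. Bochner's identity and the Poincar\'e inequality for $\nu$, which holds with constant $1$ by \cite{BL}, give
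$$\E_\nu(\mathcal A\psi)^2=\sum_i\E_\nu|\nabla\partial_i\psi|^2+\E_\nu[\nabla\psi^TW''\nabla\psi]
\ge\E_\nu[\nabla\psi^T(W''+I)\nabla\psi].$$
As $\E_\nu[F\mathcal A\psi]=-\E_\nu[\nabla F\cdot\nabla\psi]$, we obtain
$$2\E_\nu[F\mathcal A\psi]-\E_\nu(\mathcal A\psi)^2\le\E_\nu[\nabla F^T(W''+I)^{-1}\nabla F].$$
The space $\mathcal A\,C_c^\infty(\R^n)$ is dense in the centered functions of $L^2(\nu)$; see \cite{CFM}. By symmetrization we can thus let $\mathcal A\psi$ tend to $F-\E_\nu F$ with even $\psi$.
\end{proof}

\begin{lemma}\label{smooth}
Let $U\in C^2(\R^n)$ have a bounded Hessian with $U''\succeq\delta I$ for some $\delta>0$. Let $x\in\R^n$ and $M\succeq0$ satisfy
\begin{equation}\label{block}
p^TU''(x+u)p+q^TU''(x-u)q+2p^TMq\ge0\qquad(u,p,q\in\R^n).
\end{equation}
Then $(U^{(2)})''(x)\succeq2M$.
\end{lemma}

\begin{proof}
Put $H_\pm:=U''(x\pm u)$ and $W(u):=U(x+u)+U(x-u)$. The function $W$ is even, and (\ref{block}) with $q=-p$ gives $W''=H_++H_-\succeq2M$. Let $\nu$ be as in Lemma \ref{even}, and fix $h\in\R^n$. The bounds on $U''$ allow us to differentiate under the integral, which gives
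\begin{equation}\label{second}
h^T(U^{(2)})''(x)h=\E_\nu[h^T(H_++H_-)h]-\Var_\nu F
\end{equation}
with $F(u):=h\cdot(U'(x+u)+U'(x-u))$. This function is even, and $\nabla F=(H_+-H_-)h$ is bounded.

For given $u$ put $k:=(H_++H_-+2M)^{-1}\nabla F$, and apply (\ref{block}) with $p=h-k$ and $q=-h-k$. This yields
\begin{align*}
0&\le h^T(H_++H_--2M)h+k^T(H_++H_-+2M)k-2k^T(H_+-H_-)h\\
&=h^T(H_++H_--2M)h-\nabla F^T(W''+2M)^{-1}\nabla F.
\end{align*}
Lemma \ref{even}, applied with the matrix $2M$, now shows that $\Var_\nu F$ is at most $\E_\nu[h^T(H_++H_--2M)h]$. The claim follows from (\ref{second}).
\end{proof}

\begin{step}
We now remove the smoothness assumption and iterate.
\end{step}

\begin{proposition}\label{doubling}
In the setting of Theorem \ref{main}, put $U:=V-\log f$ on $D$ and $U:=\infty$ elsewhere. Then $U^{(2)}-2V$ is convex on $D$.
\end{proposition}

\begin{proof}
Choose bounded open convex sets $D_0,D_1$ with $\overline{D_0}\subset D_1$ and $\overline{D_1}\subset D$. After a translation, $0\in D_0$. By monotone convergence for $D_0\uparrow D$, it suffices to prove the claim on $D_0$ with $f$ replaced by $f{\bf 1}_{D_0}$. On $D_0$, the function $-\log f$ is the restriction of a convex Lipschitz function $W$ on $\R^n$. Mollification approximates $W$ uniformly, so we may assume that $W$ is smooth with a bounded Hessian. We also choose $\hat V\in C_c^2(\R^n)$ with $\hat V=V$ on $D_1$.

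Let $\chi\in C^2(\R)$ vanish on $(-\infty,0]$ and satisfy $\chi''(r)=\min(r,1)$ for $r\ge0$. Define
$$\Psi(x):=\int_{S^{n-1}}\chi\Bigl(x\cdot e-\sup_{y\in D_0}y\cdot e\Bigr)\,de.$$
This function is convex and nonnegative, vanishes exactly on $\overline{D_0}$, and has a bounded continuous Hessian. For $x\notin\overline{D_0}$ the matrix $\Psi''(x)$ is positive definite, because the argument of $\chi$ is positive on a nonempty open set of directions $e$. Moreover, $\Psi''$ increases along rays from the origin. By compactness of $\partial D_1$ we thus have $\Psi''\succeq cI$ outside $D_1$ for some $c>0$.

Put $U_{j,\delta}:=\hat V+W+\delta|x|^2/2+j\Psi$ and $K:=\sup_{D_0}\|V''\|$. For fixed $\delta>0$ and large $j$,
$$U_{j,\delta}''\succeq\delta I\ \text{ on }\R^n,\qquad U_{j,\delta}''\succeq V''\ \text{ on }D_1,\qquad
U_{j,\delta}''\succeq\frac{K^2}\delta I\ \text{ outside }D_1.$$
For $x\in D_0$, condition (\ref{block}) then holds for $U_{j,\delta}$ with $M=V''(x)$. Indeed, if both points $x\pm u$ lie in $D_1$, this follows from (\ref{LC}). Otherwise it follows from $\delta|p|^2+K^2|q|^2/\delta\ge2K|p||q|$, possibly with $p$ and $q$ exchanged. By Lemma \ref{smooth}, $U_{j,\delta}^{(2)}-2V$ is convex on $D_0$. We now let $j\to\infty$ and then $\delta\to0$, and use dominated convergence.
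\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Integrable log-concave functions with positive integral are bounded and decay exponentially. Hence $\Lambda(\xi):=\log\E e^{\xi\cdot X}$ has an open domain which contains $0$. We use the following standard facts on exponential families with an open parameter set; see Chapter 9 of \cite{BN}. The interior of $\{\Gamma<\infty\}$ is $D$. For each $x\in D$ there is a unique $\xi$ for which the tilted law $\mu_x(dy):=e^{\xi\cdot y-\Lambda(\xi)}\Pb(X\in dy)$ has mean $x$. Moreover,
$$\Gamma(x)=\xi\cdot x-\Lambda(\xi),\qquad\Gamma'(x)=\xi,\qquad\Gamma''(x)=\Cov(\mu_x)^{-1}.$$

Let $p_k$ be the density of the average of $k$ independent copies of $X$. As $kV$ has a log-convex Hessian, Proposition \ref{doubling} and induction show that $-\frac1k\log p_k-V$ is convex on $D$ whenever $k$ is a power of $2$. For $x\in D$ we have $p_k(x)=e^{-k\Gamma(x)}q_k(x)$, where $q_k$ is the density of the average of $k$ independent variables with law $\mu_x$. By the local CLT for bounded densities, $k^{-n/2}q_k(x)$ has a positive finite limit. Therefore $-\frac1k\log p_k\to\Gamma$ pointwise on $D$, and $\Gamma-V$ is convex.

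Part (1) is the inequality $\Gamma''(m)\succeq V''(m)$. As $\Gamma(m)=0$ and $\Gamma'(m)=0$, we also get
\begin{equation}\label{bregman}
\Gamma(x)\ge V(x|m)\qquad(x\in D).
\end{equation}
If $B$ is convex with $\Pb(X\in B)>0$, then $x_B:=\E[X|X\in B]$ lies in $B\cap D$. Jensen's inequality gives $e^{\Lambda(\xi)}\ge\Pb(X\in B)e^{\xi\cdot x_B}$ for all $\xi$, that is, $\Pb(X\in B)\le e^{-\Gamma(x_B)}$. This and (\ref{bregman}) prove (2). Part (3) follows from (\ref{bregman}) and the duality formula $\Lambda(\xi)=\sup_{x\in D}(\xi\cdot x-\Gamma(x))$.
\end{proof}

From now on we write $\varphi(u):=u-\log(1+u)\ge0$. This function satisfies
\begin{equation}\label{dual}
\sup_{u>-1}\bigl(su-\varphi(u)\bigr)=-s-\log(1-s)\qquad(s<1).
\end{equation}

\begin{proof}[Proof of Corollary \ref{gamma}]
For $V(x)=-\kappa\sum_{i<j}\log(x_j-x_i)$ we have $V(x|m)=\kappa\sum_{i<j}\varphi(u_{ij})$ with $u_{ij}:=(x_j-x_i)/(m_j-m_i)-1$. We apply Theorem \ref{main}(3) and maximize over each $u_{ij}$ separately by (\ref{dual}).
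\end{proof}

\begin{step}
We turn to the energy (\ref{energy}). It has the form $V=-\sum_ek_e\log\sin\ell_e$. Here $\ell_e$ runs through the affine functions $t_j-t_i$, $t_j+t_i$ ($i<j$), $t_j$, and $\pi/2-t_j$, with the multiplicities $k_e=1,1,a+b$, and $b$ respectively. Let $\mathcal Y$ be the family of the positive affine functions $y=|\ell_e-n\pi|$ on $A$, indexed by $e$ and $n\in\Z$, and put $k_y:=k_e$. The expansion $\sin^{-2}r=\sum_n(r-n\pi)^{-2}$ gives
\begin{equation}\label{hessian}
V''(t)=\sum_{y\in\mathcal Y}k_y\frac{\nabla y\,\nabla y^T}{y(t)^2}.
\end{equation}
The gaps $g_i$ are positive multiples of the barycentric coordinates of the simplex $A$. Therefore
\begin{equation}\label{cone}
\text{each } y\in\mathcal Y\text{ is a nonnegative linear combination of }g_0,\ldots,g_N.
\end{equation}
\end{step}

\begin{proof}[Proof of Theorem \ref{jacobi}]
Part (1) is Theorem \ref{main} for the potential $\kappa V$.

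For (2), let $t\in A$, and put $u_y:=y(t)/y(m)-1$ and $v_y:=\nabla y\cdot h/y(m)$. By (\ref{hessian}) and Taylor's formula,
$$V(t|m)=\sum_yk_y\varphi(u_y),\qquad\xi\cdot(t-m)=\sum_yk_yu_yv_y,\qquad\sigma^2=\sum_yk_yv_y^2.$$
Moreover, $|v_y|\le\gamma$ by (\ref{cone}). For $|s|<1$, the right side of (\ref{dual}) is at most $s^2/(2(1-|s|))$. Hence, for $0<\lambda<1/\gamma$,
$$V(t|m)\ge\lambda\,\xi\cdot(t-m)-\frac{\lambda^2\sigma^2}{2(1-\lambda\gamma)}.$$
If $\xi\cdot(t-m)\ge r$, the choice $\lambda=r/(\sigma^2+\gamma r)$ gives $V(t|m)\ge r^2/(2(\sigma^2+\gamma r))$. Now (2) follows from (\ref{intro}).

For (3), fix $x\in A$. Let $\E_x$ denote expectation under the tilted law $\mu_x$, and let $\rho_x$ be its density. For $y\in\mathcal Y$, the function $\rho_x/y^{\kappa_*}$ is log-concave by (\ref{hessian}). By Pr\'ekopa's theorem, the law of $y$ has a log-concave density with respect to the gamma law with shape $\kappa_*+1$ and mean $\E_xy=y(x)$. Its Lebesgue density therefore exceeds the gamma density exactly on an interval. As both laws have the same mean, the law of $y$ is the smaller one in the convex order; this is the classical argument of \cite{W}. For the convex function $r^{-2}$ we obtain
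\begin{equation}\label{negative}
\E_x[y^{-2}]\le\theta\,y(x)^{-2}.
\end{equation}
As all exponents $\kappa k_e$ exceed $1$, both $\rho_x$ and $\nabla\rho_x$ vanish on $\partial A$. The second derivatives of $\rho_x$ are integrable by (\ref{negative}). With $\zeta:=\nabla\log\rho_x(T)$, integration by parts, (\ref{hessian}), and (\ref{negative}) thus give
\begin{equation}\label{fisher}
\E_x[\zeta(T-x)^T]=-I,\qquad\E_x[\zeta\zeta^T]=\kappa\,\E_x[V''(T)]\preceq\theta\kappa V''(x).
\end{equation}
The first identity and the Cauchy--Schwarz inequality yield the Cram\'er--Rao bound $\Gamma''(x)=\Cov(\mu_x)^{-1}\preceq\E_x[\zeta\zeta^T]$. This proves (3).
\end{proof}

\begin{step}
In this step we compare $m$ with $\tau$. We adapt the argument of Stieltjes which identifies $\tau$: the polynomial with the zeros $m_j$ nearly solves the Jacobi differential equation. All constants $c,C>0$ depend only on $a,b$.

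Put $w(s):=\sin^{2\alpha+1}s\,\cos^{2\beta+1}s$ and
$$\mathcal LF:=w^{-1}(wF')'+4N(N+\alpha+\beta+1)F\qquad\text{on }(0,\pi/2).$$
Then $w^{1/2}\mathcal LF=(w^{1/2}F)''+G\,w^{1/2}F$ with
\begin{equation}\label{potential}
G(s):=(2N+\alpha+\beta+1)^2+\frac{1/4-\alpha^2}{\sin^2s}+\frac{1/4-\beta^2}{\cos^2s}.
\end{equation}
We consider
$$P(s):=\prod_{j=1}^N\Bigl(1-\frac{\sin^2s}{\sin^2m_j}\Bigr),\qquad
P_0(s):=\prod_{j=1}^N\Bigl(1-\frac{\sin^2s}{\sin^2\tau_j}\Bigr),\qquad Q:=\frac{\mathcal LP}P.$$
As $P_0$ is a multiple of $P_N^{(\alpha,\beta)}(\cos2s)$, we have $\mathcal LP_0=0$. We also need that
\begin{equation}\label{spacing}
c/N\le g_i(\tau)\le C/N\qquad(i=0,\ldots,N).
\end{equation}
The upper bound holds because $2N\tau_i=i\pi+O(1)$ uniformly in $i$; see Theorem 8.9.1 of \cite{S}. By Theorem 8.1.2 of \cite{S}, $N\tau_1$ and $N(\pi/2-\tau_N)$ have positive limits, which gives the lower bound for $i=0,N$. Hence $|G|\le CN^2$ on $[\tau_1,\tau_N]$, and Sturm's comparison theorem gives the lower bound for the other $i$.

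Finally we put
$$\varepsilon:=\max_{0\le i\le N}|g_i(m)/g_i(\tau)-1|,$$
and we extend each $t\in A$ to an increasing sequence $(t_p)_{p\in\Z}$ by $t_{1-p}=-t_p$ and $t_{p+2N}=t_p+\pi$. Then $g_i(t)=t_{i+1}-t_i$ for $i=0,\ldots,N$.
\end{step}

\begin{lemma}\label{defect}
If $\kappa_*\ge2$ and $\varepsilon\le1/2$, then for $0\le i\le N$ and $s\in(m_i,m_{i+1})\cap(0,\pi/2)$,
$$|Q(s)|\le\frac C{\kappa(s-m_i)(m_{i+1}-s)}.$$
\end{lemma}

\begin{proof}
The function $\mathcal LP$ is a polynomial in $\sin^2s$ of degree less than $N$, and
\begin{align*}
\frac{\mathcal LP(m_j)}{2P'(m_j)}&=\sum_{l\ne j}\bigl(\cot(m_j-m_l)+\cot(m_j+m_l)\bigr)\\
&\qquad+(\alpha+1)\cot m_j-(\beta+1)\tan m_j=-\partial_jV(m).
\end{align*}
Partial fractions therefore give
$$Q(s)=-2\sum_{j=1}^N\partial_jV(m)f_s(m_j)\qquad\text{with}\quad f_s(r):=\cot(s-r)-\cot(s+r).$$
As $\E V'(T)=0$, we have
$$V'(m)=\sum_ek_e\delta_e\nabla\ell_e\qquad\text{with}\quad\delta_e:=\E\cot\ell_e(T)-\cot\ell_e(m).$$

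We first bound $\delta_e$. Let $y$ be $\ell_e(T)$ or $\pi-\ell_e(T)$, with mean $\bar y$. The law of $y$ is log-concave, so its fourth central moment is at most $C(\Var y)^2$. By (\ref{negative}) and the Cauchy--Schwarz inequality,
$$0\le\E\frac1y-\frac1{\bar y}=\E\frac{(y-\bar y)^2}{y\,\bar y^2}\le C\,\frac{\Var y}{\bar y^3}.$$
Since $\cot r-1/r+1/(\pi-r)$ is smooth on $[0,\pi]$, we get
\begin{equation}\label{delta}
|\delta_e|\le C\,\frac{\Var\ell_e(T)}{\sin^3\ell_e(m)}.
\end{equation}

To each $e$ we assign a pair $(p,q)$ of labels: $(i,j)$ to $t_j-t_i$, $(1-i,j)$ to $t_j+t_i$, and $(1-j,j)$ to both $t_j$ and $\pi/2-t_j$. Let $d(p,q)$ be the distance in $\Z/2N\Z$. By (\ref{spacing}) and $\varepsilon\le1/2$,
$$2\sin\ell_e(m)\ge|\sin(m_q-m_p)|\ge c\,d(p,q)/N.$$
Moreover, $V''(m)\succeq cN^2\sum_i\nabla g_i\nabla g_i^T$. Hence (\ref{intro}) gives
$$\Var\Bigl(\sum_i\lambda_ig_i(T)\Bigr)\le\frac C{\kappa N^2}\sum_i\lambda_i^2\qquad(\lambda_0,\ldots,\lambda_N\in\R).$$
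Up to a sign and an additive constant, $T_q-T_p$ is a sum of $d(p,q)$ gaps, each of which occurs at most twice. Thus $\Var\ell_e(T)\le C\,d(p,q)/(\kappa N^2)$, and (\ref{delta}) implies
$$|\delta_e\sin(m_q-m_p)|\le\frac C{\kappa\,d(p,q)}.$$

As $f_s$ is odd, the contribution of $e$ to $Q(s)$ has modulus at most $2k_e|\delta_e|\,|f_s(m_q)-f_s(m_p)|$. We apply the identity
$$\cot(s-m_q)-\cot(s-m_p)=\frac{\sin(m_q-m_p)}{\sin(s-m_p)\sin(s-m_q)}$$
to the pair $(p,q)$ and to its mirror image $(1-p,1-q)$. This gives
$$|Q(s)|\le\frac C\kappa\sum_{p\ne q\in\Z/2N\Z}\frac1{d(p,q)\,|\sin(s-m_p)\sin(s-m_q)|}.$$
Let $s\in(m_i,m_{i+1})$. We have $|\sin(s-m_p)|\ge c|s-m_p|$ for $p=i,i+1$, and $|\sin(s-m_p)|\ge c\,d(p,i)/N$ for the other residues $p$. The terms in which neither label is $i$ or $i+1$ add up to at most $CN^2$, because
$$3(d_1d_2d_3)^{-1}\le(d_1d_2)^{-3/2}+(d_1d_3)^{-3/2}+(d_2d_3)^{-3/2}$$
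for the three distances $d_1,d_2,d_3$ between $p,q,i$. The terms with exactly one such label add up to at most $CN/\min(s-m_i,m_{i+1}-s)$. As $m_{i+1}-m_i\le C/N$, these two sums and the remaining two terms are at most $C/((s-m_i)(m_{i+1}-s))$.
\end{proof}

\begin{lemma}\label{improve}
There are constants $\eta,\kappa_1,C_1>0$, depending only on $a,b$, such that $\kappa\ge\kappa_1$ and $\varepsilon\le\eta$ imply $\varepsilon\le C_1/\kappa$.
\end{lemma}

\begin{proof}
Put $\Delta_i:=|m_i-\tau_i|$. We take $\eta$ small and $\kappa_1$ large; the constants $c,C$ below remain valid when $\eta$ decreases or $\kappa_1$ increases.

We begin with the first zero. Integration of $(w(P'P_0-PP_0'))'=wQPP_0$ gives
\begin{equation}\label{wronski}
w(m_1)P'(m_1)P_0(m_1)=\int_0^{m_1}wQPP_0\,ds,
\end{equation}
where the boundary term at $0$ vanishes because $\alpha>-1$. For $0\le s\le m_1$ and $j\ge2$, the $j$-th factors of $P(s)$ and $P_0(s)$ lie between $\max(c,1-C/j^2)$ and $1$, by (\ref{spacing}) and since $\eta$ is small. Moreover, $\cos m_1\ge c$. It follows that
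$$|P'(m_1)|\ge cN,\qquad|P_0(m_1)|\ge cN\Delta_1,\qquad\int_0^{m_1}w\,ds\le\frac CN\,w(m_1).$$
On $[0,m_1]$ we also have $|P_0|\le C$ and $|P(s)|\le CN^2(m_1^2-s^2)$. Lemma \ref{defect} with $i=0$ thus gives $|QP|\le CN^2/\kappa$ there. Now (\ref{wronski}) shows that
\begin{equation}\label{first}
\Delta_1\le C/(\kappa N).
\end{equation}

Next let $1\le i\le N/2$, and write $g:=g_i(m)$ and $g^*:=g_i(\tau)$. Let $v(r)$ and $v_0(r)$ be the multiples of $(w^{1/2}P)(m_i+r)$ and $(w^{1/2}P_0)(\tau_i+r)$ with $v'(0)=v_0'(0)=1$. Then $v(0)=v(g)=0$, $v_0(0)=v_0(g^*)=0$, and
$$v''+G(m_i+r)v=Q(m_i+r)v,\qquad v_0''+G(\tau_i+r)v_0=0.$$
For $0\le r\le\max(g,g^*)$, the points $m_i+r$ and $\tau_i+r$ have distance at least $ci/N$ from $0$ and $\pi/2$. On the interval of all points with this property, $|G|\le CN^2$ and $|G'|\le CN^3/i^3$ by (\ref{potential}).

Put $K:=\max_{[0,g]}|v'|$. Then $|v(r)|\le K\min(r,g-r)$, and Lemma \ref{defect} gives $|Q(m_i+r)v(r)|\le CKN/\kappa$ on $[0,g]$. As $g\le C/N$, Gronwall's lemma for the vector $(Nv,v')$ yields $K\le C(1+K/\kappa)$. Hence $K\le C$ for large $\kappa$. The difference $z:=v-v_0$ then satisfies $z(0)=z'(0)=0$ and
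$$|z''+G(\tau_i+r)z|\le C\Bigl(\frac N\kappa+\frac{N^2\Delta_i}{i^3}\Bigr)\qquad\text{on }[0,g].$$
A second application of Gronwall's lemma gives
$$|v_0(g)|=|z(g)|\le C\Bigl(\frac1{\kappa N}+\frac{\Delta_i}{i^3}\Bigr).$$
On the other hand, $|v_0''|\le CN$, and Gronwall's lemma, applied backwards from $g^*$, gives $|v_0'(g^*)|\ge c$. As $|g-g^*|\le C\eta/N$, we get $|v_0(g)|\ge c|g-g^*|$ for small $\eta$. In summary,
\begin{equation}\label{recursion}
|g_i(m)-g_i(\tau)|\le C\Bigl(\frac1{\kappa N}+\frac{\Delta_i}{i^3}\Bigr).
\end{equation}

In particular, $\Delta_{i+1}\le(1+C/i^3)\Delta_i+C/(\kappa N)$. With (\ref{first}) this implies $\Delta_i\le Ci/(\kappa N)$. Now (\ref{first}) and (\ref{recursion}) show that $|g_i(m)-g_i(\tau)|\le C/(\kappa N)$ for $0\le i\le N/2$. The reflection $s\mapsto\pi/2-s$ exchanges $\alpha$ with $\beta$ and $g_i$ with $g_{N-i}$, so the same argument covers $i\ge N/2$. The lemma follows from (\ref{spacing}).
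\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
Fix $N$, and take $\kappa_0\ge\max(\kappa_1,2C_1/\eta)$. The number $\varepsilon$ is continuous in $\kappa$, and it tends to $0$ for $\kappa\to\infty$, since $T\to\tau$ in probability by Theorem 2.4 of \cite{HV}. By Lemma \ref{improve}, it cannot take the value $\eta$ on $[\kappa_0,\infty)$. Hence $\varepsilon<\eta$ there, and Lemma \ref{improve} gives (1).

By (\ref{cone}) we have $|y(m)/y(\tau)-1|\le\varepsilon$ for all $y\in\mathcal Y$. Thus (\ref{hessian}) gives
\begin{equation}\label{compare}
(1+\varepsilon)^{-2}\tilde S\preceq V''(m)\preceq(1-\varepsilon)^{-2}\tilde S.
\end{equation}
As $\theta\le1+C/\kappa$ for large $\kappa$, part (2) follows from Theorem \ref{jacobi}.

For (3), let $\zeta$ be the logarithmic gradient of the density of $Z$, evaluated at $Z$. By (\ref{fisher}) with $x=m$, (\ref{compare}), and part (2),
$$\E[(\zeta+Z)(\zeta+Z)^T]=\E[\zeta\zeta^T]+\Cov(Z)-2I\preceq\frac C\kappa I.$$
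Let $\Pi$ be the orthogonal projection onto $E$. The logarithmic gradient of the density of $\Pi Z$, evaluated at $\Pi Z$, is $\E[\Pi\zeta|\Pi Z]$. By Jensen's inequality, the Fisher information of $\Pi Z$ relative to the standard normal distribution is at most $\E|\Pi(\zeta+Z)|^2\le C\dim(E)/\kappa$. By the Gaussian logarithmic Sobolev inequality \cite{G}, the relative entropy is at most half of the relative Fisher information.
\end{proof}

\begin{step}
We finally treat the circular ensemble. Write (\ref{circ-density}) as $\rho=\mathrm{const}\cdot e^{-\kappa V}$, and extend configurations by $x_{j+N}=x_j+N$ and tangent vectors by $h_{j+N}=h_j$. The energy $V$ has a log-convex Hessian, and as in (\ref{hessian}),
\begin{equation}\label{circ-hessian}
h^TV''(x)h=\sum_{j=0}^{N-1}\sum_{d\ge1}\frac{(h_{j+d}-h_j)^2}{(x_{j+d}-x_j)^2}.
\end{equation}
Moving the origin to the next particle is a volume preserving affine map. It permutes the $N$ gaps $x_{j+1}-x_j$ cyclically and preserves $V$. Its only fixed point is $m=(j)_j$, which is therefore both the mean of $X$ and the unique minimizer of $V$.
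\end{step}

\begin{proof}[Proof of Theorem \ref{circular}]
As $V'(m)=0$, part (1) is Theorem \ref{main}(2).

At $x=m$, the form (\ref{circ-hessian}) belongs to a circulant matrix $H$ on $\R^N$. Its eigenvalue at the frequency $\omega=2\pi k/N$ is
\begin{equation}\label{symbol}
\sum_{d\ge1}\frac{|e^{\mathrm{i}\omega d}-1|^2}{d^2}=\frac{\omega(2\pi-\omega)}2.
\end{equation}
If the coordinates of $\xi\in\R^N$ add up to $0$, then Theorem \ref{main}(1) gives $\kappa\Var(\xi\cdot X)\le\xi^TH^{-1}\xi$, where $H$ is inverted on the complement of the constants. The real and imaginary parts of $(e^{-\mathrm{i}\omega j})_j$ give (3). For $\xi=e_n-e_0$ we obtain
$$\xi^TH^{-1}\xi=\frac{2N}{\pi^2}\sum_{k=1}^{N-1}\frac{\sin^2(\pi kn/N)}{k(N-k)}=\sigma_n^2.$$
The vector $h=H^{-1}\xi$ is the potential of a unit current from $n$ to $0$ in the network with Laplacian $H$. No edge carries a current larger than $1$, and the conductance between cyclic neighbors is at least $1$. Hence $|h_{j+1}-h_j|\le1$ for all $j$. The proof of Theorem \ref{jacobi}(2), with (\ref{circ-hessian}) in place of (\ref{hessian}), now applies to $\pm\xi$ with $\gamma\le1$. This proves (2).

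The upper bound in (4) follows from (3). For the lower bound we use a Cram\'er--Rao argument in which blocks of particles move together; this avoids the divergence of the Fisher information for $\kappa\le1$. Constants $C$ now depend only on $\kappa$. Put $L:=\lceil4/\kappa\rceil$. We may assume that $\omega\le1/(4L)$, and then $N\ge2L$.

The function $\rho(x)/\prod_j(x_{j+1}-x_j)^\kappa$ is log-concave by (\ref{circ-hessian}). Theorem \ref{main}(3) and (\ref{dual}) therefore give
$$\E e^{-s(X_{j+d}-X_j)}\le(1+s/\kappa)^{-\kappa d}\qquad(s\ge0)$$
for $d<N$. The bound extends to all $d$, because $X_{j+N}-X_j=N$ and $e^{-s}\le(1+s/\kappa)^{-\kappa}$. We multiply by $s$ and integrate, and obtain
\begin{equation}\label{arcs}
\E(X_{j+d}-X_j)^{-2}\le\frac{\kappa^2}{(\kappa d-1)(\kappa d-2)}\le\frac{1+C/d}{d^2}\qquad(d\ge L).
\end{equation}

Choose labels $0=b_0<\ldots<b_K=N$ with $L\le n_k:=b_{k+1}-b_k<2L$, and put $R_k:=x_{b_{k+1}}-x_{b_k}$. As new coordinates we take the endpoints $x_{b_1},\ldots,x_{b_{K-1}}$ and the relative positions of the other particles in their blocks. The density becomes $\hat\rho=\rho\prod_kR_k^{n_k-1}$. For fixed relative positions, $x$ is an affine function of the endpoints, and $\hat\rho=O(\min_kR_k^4)$. We may thus integrate by parts twice in the endpoints without boundary terms.

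Let $\partial$ be the derivative with respect to the endpoints in the complex direction $(e^{\mathrm{i}\omega b_k}-1)_k$, and put $h_j:=1+\partial x_j$. Then $h_j$ is the value at $x_j$ of the periodic piecewise affine function which equals $e^{\mathrm{i}\omega b_k}$ at $x_{b_k}$. In particular,
\begin{equation}\label{close}
|h_j-e^{\mathrm{i}\omega j}|\le2L\omega.
\end{equation}
For $F:=\sum_j(x_j-j)e^{-\mathrm{i}\omega j}$ this gives $|\partial F-N|\le2L\omega N$. As $\E\,\partial F=-\E[F\,\partial\log\hat\rho]$, we get
\begin{equation}\label{cramer-rao}
N^2(1-2L\omega)^2\le N\,S_N(\omega)\,\mathcal I\qquad\text{with}\quad\mathcal I:=\E|\partial\log\hat\rho|^2.
\end{equation}
A further integration by parts, for the real and imaginary parts of $\partial$ separately, and (\ref{circ-hessian}) show that
$$\mathcal I=\kappa\sum_{j=0}^{N-1}\sum_{d\ge1}\E\frac{|h_{j+d}-h_j|^2}{(X_{j+d}-X_j)^2}
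+\sum_k(n_k-1)\,|e^{\mathrm{i}\omega n_k}-1|^2\,\E R_k^{-2}.$$
By (\ref{arcs}), the last sum is at most $CN\omega^2$. The same holds for the sum of the terms with $d<L$. Indeed, each of their difference quotients is bounded by the larger slope in two adjacent blocks, and the slope in block $k$ has modulus at most $2L\omega/R_k$. For $d\ge L$ we use (\ref{arcs}) and (\ref{close}). With (\ref{symbol}) and $|e^{\mathrm{i}\omega d}-1|\le\min(2,\omega d)$, we arrive at
$$\frac{\mathcal I}N\le C\omega^2+\kappa\sum_{d\ge1}\frac{(|e^{\mathrm{i}\omega d}-1|+4L\omega)^2}{d^2}\Bigl(1+\frac Cd\Bigr)
\le\pi\kappa\omega+C\omega^2\log\frac1\omega.$$
This and (\ref{cramer-rao}) prove (4).
\end{proof}

\begin{thebibliography}{CMNN}

\bibitem[AHV]{AHV} S. Andraus, K. Hermann, M. Voit, Limit theorems and soft edge of freezing random matrix models via dual orthogonal polynomials. arXiv:2009.01418.

\bibitem[BN]{BN} O. Barndorff-Nielsen, Information and Exponential Families in Statistical Theory. Wiley, Chichester, 1978.

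\bibitem[BG]{BG} A. Borodin, V. Gorin, General $\beta$-Jacobi corners process and the Gaussian free field. \textit{Comm. Pure Appl. Math.} 68 (2015), 1774--1844.

\bibitem[BMP]{BMP} P. Bourgade, K. Mody, M. Pain, Optimal local law and central limit theorem for $\beta$-ensembles. arXiv:2103.06841.

\bibitem[Bo]{Bo} J. Boursier, Optimal local laws and CLT for the circular Riesz gas. arXiv:2112.05881.

\bibitem[BL]{BL} H.J. Brascamp, E.H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \textit{J. Funct. Anal.} 22 (1976), 366--389.

\bibitem[CMNN]{CMNN} R. Chhaibi, P.-L. M\'eliot, J. Najnudel, A. Nikeghbali, Fisher--Hartwig asymptotics and critical moments for the circular beta ensemble. arXiv:2611.02205.

\bibitem[CFM]{CFM} D. Cordero-Erausquin, M. Fradelizi, B. Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \textit{J. Funct. Anal.} 214 (2004), 410--427.

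\bibitem[CLR]{CLR} D. Cordero-Erausquin, G.V. Livshyts, L. Rotem, Remarks on the Brascamp--Lieb inequality. arXiv:2610.34289.

\bibitem[DE]{DE} I. Dumitriu, A. Edelman, Eigenvalues of Hermite and Laguerre ensembles: large beta asymptotics. \textit{Ann. Inst. Henri Poincar\'e (B)} 41 (2005), 1083--1099.

\bibitem[FW]{FW} P.J. Forrester, N.S. Witte, Power spectra of Dyson's circular ensembles. arXiv:2408.15571.

\bibitem[GK]{GK} V. Gorin, V. Kleptsyn, Universal objects of the infinite beta random matrix theory. arXiv:2009.02006.

\bibitem[G]{G} L. Gross, Logarithmic Sobolev inequalities. \textit{Amer. J. Math.} 97 (1975), 1061--1083.

\bibitem[HV]{HV} K. Hermann, M. Voit, Limit theorems for Jacobi ensembles with large parameters. \textit{Tunis. J. Math.} 3 (2021), 843--860.

\bibitem[J]{J} S.G.G. Johnston, Log-concavity and concentration bounds for $\beta$-ensemble gaps. arXiv:2601.04869.

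\bibitem[MNT]{MNT} E. Milman, S. Nakamura, H. Tsuji, The Gaussian conjugate Rogers--Shephard inequality. arXiv:2602.07981.

\bibitem[NV]{NV} J. Najnudel, B. Vir\'ag, Uniform point variance bounds in classical beta ensembles. arXiv:1904.00858.

\bibitem[NTW]{NTW} F. Nakano, K.D. Trinh, Z. Wang, Beta ensembles in the freezing regime and finite free convolutions. arXiv:2603.01356.

\bibitem[P]{P} Y.R. Pei, Uniform displacement bounds and Gibbs limits for periodic one-dimensional Riesz gases. arXiv:2609.28503.

\bibitem[S]{S} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed. American Mathematical Society, Providence, 1975.

\bibitem[W]{W} W. Whitt, Uniform conditional variability ordering of probability distributions. \textit{J. Appl. Probab.} 22 (1985), 619--633.

\end{thebibliography}
\end{document}
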